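# A POINTWISE PROOF OF THE RISK BOUND FOR AN ADAPTIVE ESTIMATOR OF THE DENSITY OF A MIXTURE COMPONENT

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** A short proof is given of Pokhyl'ko's theorem on the adaptive wavelet estimator of a component density in a mixture with known varying concentrations. As in that theorem, the weights of the estimator are bounded, the densities are compactly supported and lie in a ball of $B_{spq}$ with $1/p<s\le r_0$, and the loss is measured in $L_{p'}$ with $1\le p\le p'<\infty$. The error is bounded at every point before it is integrated, and all three rates of convergence then come from one sum. The estimator, including its data-driven threshold, is unchanged. In the critical case the exponent of the extra logarithm is $(1-p/q)^+$ in place of $(p'/2-p/q)^+$.

*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 42C40.

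*Key words and phrases.* Mixture with varying concentrations, wavelet thresholding, adaptive estimator, Besov space, pointwise bound.

## 1. Introduction

Data drawn from several populations are often recorded without labels. When the chance of belonging to each population changes from one observation to the next, the data form a mixture with varying concentrations. The observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_i$ has the density

$$
\sum_{l=1}^M w_i^l\,p_l(x),\qquad w_i^l\ge0,\quad \sum_{l=1}^M w_i^l=1. \tag{1}
$$

The concentrations $w_i^l$ are known and may depend on $N$. The problem is to estimate one of the unknown densities, say $p_m$.

Pokhyl'ko [14] constructed a threshold-based wavelet estimator of $p_m$ that uses neither the Besov parameters of the densities nor a bound for their values. The main result of that paper, [14, Theorem 4.2], gives its rate of convergence in $L_{p'}$, $1\le p\le p'<\infty$. It assumes bounded weights and compactly supported densities in a ball of $B_{spq}$ with $1/p<s\le r_0$, where $r_0$ is fixed in advance. We prove this theorem by a shorter argument. The only results quoted are the Bernstein inequality and the standard bound for the wavelet coefficients of a function in a Besov space.

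In Section 2 we bound the risk on the event that the threshold constant lies between two given numbers. The constant may depend on the sample in any way. The key step is Lemma 2.3, where a resolution level is chosen separately at each point. In Section 3 we show that a linear estimator is uniformly close to the density with high probability. Section 4 combines these two facts into the main result, Theorem 4.1.

The weights used below go back to Maĭboroda [11], and mean square bounds for wavelet estimators in model (1) are obtained in [13]. The proof in [14] follows Donoho, Johnstone, Kerkyacharian, and Picard [3]. It divides the coefficients into four classes, uses the Rosenthal inequality and a norm inequality for random wavelet series, and refers to [3] for several of the resulting sums. The four classes are then examined again for the random threshold. The shortest alternative known to us is the general theory of thresholding in [1, 9]. It rests on the unconditionality of wavelet bases in $L_{p'}$, $1<p'<\infty$, on the Temlyakov property, and on embeddings of Besov spaces into weak spaces. None of these tools is needed here.

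Several of our ideas are borrowed. Bounding the error at each point by means of the best local scale, and then integrating, is the method of Lepski, Mammen, and Spokoiny [10] and of Goldenshluger and Lepski [6] for kernel estimators with a selected bandwidth. In analysis, the pointwise choice of a scale is familiar from Hedberg [8]. Bounding a thresholded coefficient by the minimum of the true coefficient and the threshold is standard, as is splitting the resulting series at one level; see [2, 4, 5]. The plug-in threshold is that of [14], and a similar one appears in [5]. Our contribution is to combine these ideas into a direct proof for the estimator of [14].

Throughout, $\|\cdot\|_p$ is the norm of $L_p(\mathbb R)$ or $\ell_p$, and $x^+=\max(x,0)$. We write $2^j\simeq g$ for $j=\lfloor\log_2g\rfloor$.

## 2. Threshold-based estimator: the risk in the integral metric

Let $W=(w_i^l)$ be the $N\times M$ matrix of concentrations, and suppose that $\Gamma=N^{-1}W^TW$ is invertible. Let $e^l$ be the $l$-th coordinate vector of $\mathbb R^M$ and put

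$$
a^l=W\Gamma^{-1}e^l,\qquad A_l=\max_i|a_i^l|,\qquad \|a^l\|_N^2=\frac1N\sum_{i=1}^N(a_i^l)^2 .
$$

For a bounded function $h$, define

$$
\hat I_l(h)=\frac1N\sum_{i=1}^N a_i^l\,h(\xi_i),\qquad Z_l(h)=\hat I_l(h)-\int h\,p_l\,dx .
$$

The identity $N^{-1}W^Ta^l=e^l$ shows that $\mathsf EZ_l(h)=0$ and that $A_l\ge1$.

Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal wavelet basis. Put $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, and define $\psi_{jk}$ in the same way. We fix $m$ and write

$$
A=A_m,\qquad \beta_{jk}=\int p_m\psi_{jk}\,dx,\qquad \hat\beta_{jk}=\hat I_m(\psi_{jk}).
$$

The threshold-based estimator with levels $j_0\le j_1$ and threshold constant $\hat K$ is

$$
\tilde p_m=\sum_k\hat I_m(\phi_{j_0k})\phi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{jk}\,\mathbf 1\Big\{|\hat\beta_{jk}|>\hat K\sqrt{j/N}\Big\}\psi_{jk}. \tag{2}
$$

Denote by $B_{spq}(M',T,C_\infty)$ the set of densities $f$ with $\|f\|_{spq}\le M'$, $\operatorname{diam}\operatorname{supp}f\le T$, and $\|f\|_\infty\le C_\infty$, where $\|\cdot\|_{spq}$ is the Besov norm. The following assumptions are in force for the rest of the paper.

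**(A)** We have $1\le p\le p'<\infty$, $1\le q\le\infty$, and $s>1/p$. All of $p_1,\dots,p_M$ belong to $B_{spq}(M',T,C_\infty)$. The functions $\phi$ and $\psi$ are compactly supported and belong to $C^r$ for an integer $r>s$. A number $\gamma\ge p'$ is fixed.

The letter $C$ denotes constants that may depend on the fixed parameters and on the wavelets. They never depend on $N$, on the concentrations, or on the particular densities. Put $D=\max_l\|p_l\|_\infty$. Following [14, (29)], define

$$
K(v)=\gamma\max\Big(b+\sqrt{b^2+8v\|a^m\|_N^2/\gamma},\;1\Big),\qquad b=\tfrac43\|\psi\|_\infty A\ln2 . \tag{3}
$$

The function $K(v)$ is nondecreasing, and $A/C\le K(v)\le CA\sqrt{1+v}$ for $v\ge0$.

The rates are expressed through

$$
\delta=\sqrt{\frac{\ln N}N},\qquad \sigma=s-\frac1p,\qquad s'=\sigma+\frac1{p'},\qquad \nu=sp-\frac{p'-p}2,
$$

$$
\alpha_1=\frac s{2s+1},\qquad \alpha_2=\frac{s'}{2\sigma+1},\qquad \alpha=\min(\alpha_1,\alpha_2).
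$$

Direct substitution gives

$$
2\alpha_1p'=p'-p+\frac{2\nu}{2s+1},\qquad 2\alpha_2p'=p'-p+\frac{2\nu}{2\sigma+1}. \tag{4}
$$

Since $\sigma<s$, we have $\alpha=\alpha_1$ for $\nu\ge0$ and $\alpha=\alpha_2$ for $\nu\le0$. Thus $\alpha$ is the exponent of [14]. Finally, let

$$
\rho_N=\begin{cases}(\ln N/N)^{\alpha p'},&\nu\ne0,\\[2pt] (\ln N)^{(1-p/q)^+}(\ln N/N)^{\alpha p'},&\nu=0.\end{cases}
$$

**Theorem 2.1.** *Assume (A). Let $N\ge3$ and $s\le r_0$, where $r_0\geq1$ is an integer, and let*

$$
2^{j_0}\simeq N^{1/(1+2r_0)},\qquad 2^{j_1}\simeq N/\ln N. \tag{5}
$$

*Let $\hat K$ be any nonnegative random variable, let $\bar K\ge K(D)$ be a number, and put $G=\{K(D)\le\hat K\le\bar K\}$. Then*

$$
\mathsf E\big(\|\tilde p_m-p_m\|_{p'}^{p'}\,\mathbf 1_G\big)\le C\bar K^{p'}\rho_N. \tag{6}
$$

The same argument applies to levels that are tuned to the smoothness. The next statement is not needed for the adaptive estimator.

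**Theorem 2.2.** *Assume (A), let $\hat K$, $\bar K$, and $G$ be as above, and let*

$$
2^{j_0}\simeq\Big(N(\ln N)^{\frac{p'-p}p\mathbf 1\{\nu\ge0\}}\Big)^{1-2\alpha},\qquad 2^{j_1}\simeq\Big(N(\ln N)^{-\mathbf 1\{\nu\le0\}}\Big)^{\alpha/s'}. \tag{7}
$$

*Then, for all sufficiently large $N$, inequality (6) holds with $\rho_N$ replaced by $\rho_N^*$. Here $\rho_N^*=(\ln N)^{(1-\nu/(sp))\alpha p'}N^{-\alpha p'}$ for $\nu>0$, and $\rho_N^*=\rho_N$ for $\nu\le0$.*

*Remark 2.1.* If $\hat K=\bar K\ge K(C_\infty)$ is nonrandom, then $G$ is the sure event. This gives the rates of [14, Theorems 2.1 and 2.2], with the dependence on the threshold constant made explicit.

We quote two standard results.

**Proposition 2.1** ([7, Chapter 9], [12]). *Let $\phi,\psi\in C^r$ be compactly supported, $0<s<r$, and $1\le p,q\le\infty$. If $f\in B_{spq}$, then the numbers*

$$
c_j=2^{j(s+1/2-1/p)}\Big\|\Big(\int f\psi_{jk}\,dx\Big)_k\Big\|_p,\qquad j\ge0,
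$$

*satisfy $\|(c_j)\|_q\le C\|f\|_{spq}$.*

**Proposition 2.2** (Bernstein inequality [7, Appendix C]). *Let $Y_i$ be independent centered random variables with $|Y_i|\le B$ and $\sum_i\mathsf EY_i^2\le V$. Then, for $t>0$,*

$$
\mathsf P\Big\{\Big|\sum_iY_i\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{2V+2Bt/3}\Big).
$$

Compactness of the supports has two consequences. First, the supports of the basis functions of one level have bounded overlap, so

$$
\sum_k|\phi_{jk}(x)|+\sum_k|\psi_{jk}(x)|\le C2^{j/2},\qquad \Big\|\sum_k|u_k\psi_{jk}|\Big\|_p\le C2^{j(1/2-1/p)}\|(u_k)\|_p. \tag{8}
$$

Second, at level $j\ge0$ at most $C2^j$ of these supports meet $\bigcup_l\operatorname{supp}p_l$. For all other basis functions, the true and empirical coefficients vanish almost surely. Hence the densities, the estimators, and the functions $F_j$, $U$, $R$ defined below vanish outside a nonrandom set $\mathcal X$ of Lebesgue measure at most $C$.

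Consider the absolute tails of the wavelet series of $p_m$,

$$
F_j=\sum_{i\ge j}\sum_k|\beta_{ik}\psi_{ik}|,\qquad j\ge0.
$$

Apply Proposition 2.1 to $p_m$ and put $\varepsilon_j=\sum_{n\ge0}2^{-ns}c_{j+n}$. The triangle inequality, (8), and the bound $|\beta_{ik}|\le C2^{-i(\sigma+1/2)}$ give

$$
\|F_j\|_p\le C2^{-js}\varepsilon_j,\qquad \|(\varepsilon_j)\|_q\le C,\qquad \|F_j\|_\infty\le C2^{-j\sigma}. \tag{9}
$$

The same bounds hold for each of the other components.

**Lemma 2.1.** *Let $N\ge3$ and $1\le2^j\le N/\ln N$. If $h=\phi_{jk}$ or $h=\psi_{jk}$, then for all $l$ and all $v\ge1$,*

$$
\mathsf E|Z_l(h)|^v\le C_v\big(A_l/\sqrt N\big)^v. \tag{10}
$$

*Moreover, the event $E_{jk}=\big\{|Z_m(\psi_{jk})|>\frac34K(D)\sqrt{j/N}\big\}$ satisfies $\mathsf P(E_{jk})\le2\cdot2^{-\gamma j}$.*

*Proof.* The densities (1) are bounded by $D$, and $\|h\|_2=1$. Proposition 2.2 therefore gives

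$$
\mathsf P\{|Z_l(h)|>t\}\le2\exp\Big(-\frac{Nt^2}{2D\|a^l\|_N^2+\frac43A_l\|h\|_\infty t}\Big). \tag{11}
$$

We have $\|h\|_\infty\le C\sqrt N$. For $t=uA_l/\sqrt N$, the right-hand side is thus at most $2\exp(-u^2/(C+Cu))$. Integration in $u$ proves (10).

The second claim is trivial for $j=0$. Let $j\ge1$ and $K=K(D)$. Definition (3) implies $K^2/\gamma\ge2bK+8D\|a^m\|_N^2$. Take $l=m$, $h=\psi_{jk}$, and $t=\frac34K\sqrt{j/N}$ in (11). Since $j2^j\le2N$ and $\sqrt2<\frac45\cdot\frac83\ln2$, the denominator is at most

$$
2D\|a^m\|_N^2+\sqrt2\,A\|\psi\|_\infty K\le\tfrac45K^2/\gamma .
$$

The numerator equals $\frac9{16}K^2j$. The fraction is therefore at least $\frac{45}{64}\gamma j\ge\gamma j\ln2$. $\square$

**Lemma 2.2.** *For real $\beta$, $z$ and for $t\ge0$,*

$$
\big|(\beta+z)\mathbf 1\{|\beta+z|>t\}-\beta\big|\le7\min(|\beta|,t)+3|z|\,\mathbf 1\{|z|>3t/4\}.
$$

*Proof.* The left-hand side never exceeds $t+|z|$, which is at most $3|z|$ if $|z|>3t/4$. Let $|z|\le3t/4$. If $|\beta|\le t/4$, the left-hand side equals $|\beta|$. Otherwise it is at most $7t/4\le7\min(|\beta|,t)$. $\square$

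The first term in Lemma 2.2 leads to the nonrandom function

$$
U=\sum_{j=j_0}^{j_1}\sum_k\min(|\beta_{jk}|,\delta)\,|\psi_{jk}|+F_{j_1+1}.
$$

**Lemma 2.3.** *Put $y_j=\delta2^{j/2}$. For all integers $0\le L\le H\le j_1$,*

$$
\|U\|_{p'}^{p'}\le C\Big(y_L^{p'}+\delta^{p'-p}\sum_{j=L}^H2^{-j\nu}\varepsilon_j^p+2^{-Hs'p'}\Big). \tag{12}
$$

*If $L=j_0$, the term $y_L^{p'}$ can be omitted.*

*Proof.* Bound the minimum in $U$ by $\delta$ at the levels below $j$, and by the coefficient at the other levels. By (8),

$$
U(x)\le Cy_j+F_j(x),\qquad 0\le j\le j_1 .
$$

Fix $x$, and let $j$ be the first level in $[L,H]$ with $F_j(x)\le y_j$.

- If $j=L$, then $U(x)\le Cy_L$.
- If $j>L$, then $U(x)\le Cy_{j-1}$ and $y_{j-1}<F_{j-1}(x)$. Hence $U(x)^{p'}\le Cy_{j-1}^{p'-p}F_{j-1}(x)^p$.
- If there is no such level, then $y_H<F_H(x)$, so $U(x)\le CF_H(x)$.

In every case,

$$
U(x)^{p'}\le C\Big(y_L^{p'}+\sum_{j=L}^Hy_j^{p'-p}F_j(x)^p+F_H(x)^{p'}\Big).
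$$

Integrate over $\mathcal X$. By (9),

$$
y_j^{p'-p}\|F_j\|_p^p\le C\delta^{p'-p}2^{-j\nu}\varepsilon_j^p,\qquad \|F_H\|_{p'}^{p'}\le\|F_H\|_\infty^{p'-p}\|F_H\|_p^p\le C2^{-Hs'p'},
$$

and (12) follows. If $L=j_0$, then $U\le F_L$. In the first case we then have $U(x)^{p'}\le y_L^{p'-p}F_L(x)^p$, which is already a term of the sum. $\square$

*Proof of Theorem 2.1.* On $G$, the threshold at each level $j\le j_1$ lies between $K(D)\sqrt{j/N}$ and $C\bar K\delta$. Apply Lemma 2.2 to every coefficient, using the upper bound for the threshold in the first term and the lower bound in the second. Since $\bar K\geq1$, we obtain on $G$

$$
|\tilde p_m-p_m|\le C\bar KU+3R, \tag{13}
$$

where

$$
R=\sum_k|Z_m(\phi_{j_0k})|\,|\phi_{j_0k}|+\sum_{j=j_0}^{j_1}\sum_k|Z_m(\psi_{jk})|\,\mathbf 1_{E_{jk}}|\psi_{jk}| .
$$

Neither $U$ nor $R$ involves $\hat K$.

Lemma 2.1, the Cauchy–Schwarz inequality, and the condition $\gamma\ge p'$ give

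$$
\big(\mathsf E|Z_m(\psi_{jk})|^{p'}\mathbf 1_{E_{jk}}\big)^{1/p'}\le CAN^{-1/2}\,\mathsf P(E_{jk})^{1/(2p')}\le CAN^{-1/2}2^{-j/2}.
$$

At each fixed $x$, the triangle inequality in $L_{p'}(\mathsf P)$, together with (8) and (10), now yields

$$
\big(\mathsf ER(x)^{p'}\big)^{1/p'}\le CAN^{-1/2}\big(2^{j_0/2}+j_1+1\big)\le CA\,(2^{j_0}/N)^{1/2}.
$$

The last step uses $\ln N\le C2^{j_0/2}$. Integrating over $\mathcal X$ and recalling that $A\le C\bar K$, we get from (13)

$$
\mathsf E\big(\|\tilde p_m-p_m\|_{p'}^{p'}\mathbf 1_G\big)\le C\bar K^{p'}\Big((2^{j_0}/N)^{p'/2}+\|U\|_{p'}^{p'}\Big). \tag{14}
$$

The first term in the parentheses is at most $N^{-p'r_0/(2r_0+1)}\le N^{-\alpha p'}$, because $s\le r_0$. For the second term, apply Lemma 2.3 with

$$
2^L\simeq\delta^{-2/(2s+1)},\qquad 2^H\simeq\delta^{-2/(2\sigma+1)}.
$$

Then $0\le L\le H\le j_1$. By (4),

$$
y_L^{p'}+\delta^{p'-p}2^{-L\nu}\le C\delta^{2\alpha_1p'},\qquad 2^{-Hs'p'}+\delta^{p'-p}2^{-H\nu}\le C\delta^{2\alpha_2p'}.
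$$

Both right-hand sides are at most $C\delta^{2\alpha p'}$. If $\nu\ne0$, then $\varepsilon_j\le C$ shows that the sum in (12) is at most $C(2^{-L\nu}+2^{-H\nu})$. If $\nu=0$, the Hölder inequality and (9) bound this sum by $C(\ln N)^{(1-p/q)^+}$. In both cases $\|U\|_{p'}^{p'}\le C\rho_N$. $\square$

*Proof of Theorem 2.2.* Inequality (14) requires only that $0\le j_0\le j_1$, $2^{j_1}\le N/\ln N$, and $\ln N\le C2^{j_0/2}$. The last two conditions hold for large $N$, since $\alpha/s'\le1/(2\sigma+1)<1$ and $\alpha<1/2$. If $p=p'$, then $j_0=j_1$. If $p<p'$, then $\sigma<s'<s$ gives $\alpha>s'/(2s'+1)$, that is, $1-2\alpha<\alpha/s'$. Thus $j_0\le j_1$ for large $N$.

By Lemma 2.3 with $L=j_0$ and $H=j_1$, it remains to estimate

$$
(2^{j_0}/N)^{p'/2}+\delta^{p'-p}\sum_{j=j_0}^{j_1}2^{-j\nu}\varepsilon_j^p+2^{-j_1s'p'}.
$$

The last term is at most $C\rho_N^*$ by (7). If $\nu\ge0$, substitution of (7) gives

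$$
(2^{j_0}/N)^{p'/2}+\delta^{p'-p}2^{-j_0\nu}\le C(\ln N)^{(1-\nu/(sp))\alpha p'}N^{-\alpha p'}.
$$

If $\nu<0$, then $(2^{j_0}/N)^{p'/2}\le N^{-\alpha p'}$, and $\delta^{p'-p}2^{-j_1\nu}\le C\delta^{2\alpha p'}$ by (4). The sum is at most a constant times $2^{-j_0\nu}$ for $\nu>0$, times $2^{-j_1\nu}$ for $\nu<0$, and times $(\ln N)^{(1-p/q)^+}$ for $\nu=0$. $\square$

## 3. Linear estimator: a bound in the uniform metric

The threshold constant will be computed from the linear estimators

$$
\hat p_l=\sum_k\hat I_l(\phi_{Jk})\phi_{Jk},\qquad 2^J\simeq N^\kappa,\quad l=1,\dots,M, \tag{15}
$$

where $0<\kappa<1$ is fixed. A rough bound for their error is enough.

**Theorem 3.1.** *Assume (A), and let $S=\sup_N\max_lA_l<\infty$. For every $\eta>0$ there is $N_0$, the same for all densities in the class, such that*

$$
\mathsf P\Big\{\max_l\|\hat p_l-p_l\|_\infty>2\eta\Big\}\le N^{-2p'},\qquad N\ge N_0 .
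$$

*Proof.* By (8) and (9),

$$
\|\hat p_l-p_l\|_\infty\le C2^{J/2}\max_k|Z_l(\phi_{Jk})|+C2^{-J\sigma}.
$$

For large $N$, the last term is at most $\eta$ and $2^J\le N/\ln N$. At most $C2^J$ indices $k$ contribute to the maximum. By the union bound, the Markov inequality, and (10), the probability in question is at most

$$
C_v2^J\big(S\eta^{-1}\sqrt{2^J/N}\big)^v\le C_v(S/\eta)^vN^{\kappa-(1-\kappa)v/2}.
$$

It remains to fix $v$ so that the exponent of $N$ is less than $-2p'$. $\square$

## 4. The adaptive estimator

Fix $\eta>0$. With $\hat p_l$ given by (15) and $K(\cdot)$ by (3), put

$$
\hat C_\infty=\max_l\|\hat p_l\|_\infty+2\eta,\qquad \hat K=K(\hat C_\infty). \tag{16}
$$

The estimator defined by (2), (5), and (16) does not involve $s$, $p$, $q$, $M'$, $T$, or $C_\infty$.

**Theorem 4.1** (Adaptive estimator). *Fix an integer $r_0\ge1$ and numbers $1\le p'<\infty$, $\gamma\ge p'$, $\eta>0$, and $0<\kappa<1$. Let $\phi,\psi\in C^{r_0+1}$ be compactly supported, and let $S=\sup_N\max_{i,l}|a_i^l|<\infty$. Define $\tilde p_m$ by (2), (5), and (16). If $1\le p\le p'$, $1\le q\le\infty$, and $1/p<s\le r_0$, then there are constants $C$ and $N_0$ such that, for all $N\ge N_0$,*

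$$
\sup\mathsf E\|\tilde p_m-p_m\|_{p'}^{p'}\le C\max_i|a_i^m|^{p'}\begin{cases}\Big(\dfrac{\ln N}N\Big)^{\alpha p'},&\nu\ne0,\\[8pt] (\ln N)^{(1-p/q)^+}\Big(\dfrac{\ln N}N\Big)^{\alpha p'},&\nu=0.\end{cases}
$$

*The supremum is over all $p_1,\dots,p_M\in B_{spq}(M',T,C_\infty)$. The constant $C$ does not depend on the concentrations, and $N_0$ depends on them only through $S$.*

*Remark 4.1.* This statement contains [14, Theorem 4.2]. There one assumes $s-1/p\ge\mu>0$ and takes $\kappa=2/(8\mu+5)$. All values of $\gamma$ used in [14], in particular $\gamma=p'r_0$, are at least $p'$. If $\nu=0$, then $p'=p(2s+1)>3$. Hence $(1-p/q)^+$ never exceeds the exponent $(p'/2-p/q)^+$ of [14], and it is strictly smaller whenever the latter is positive. Exponents of this form are known for Gaussian models (see [4]), and we claim no priority for it.

*Proof of Theorem 4.1.* Put $\bar K=K(C_\infty+4\eta)$, so that $K(D)\le\bar K\le CA$. If $\max_l\|\hat p_l-p_l\|_\infty\le2\eta$, then $D\le\hat C_\infty\le D+4\eta$. Since $K(\cdot)$ is monotone, the event $G=\{K(D)\le\hat K\le\bar K\}$ then occurs. Theorem 3.1 thus gives $\mathsf P(G^c)\le N^{-2p'}$ for $N\ge N_0$.

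Whatever the threshold, the bound $|\hat I_m(h)|\le A\|h\|_\infty$ and (8) imply

$$
|\tilde p_m-p_m|\le CA2^{j_1}\le CAN .
$$

Applying Theorem 2.1 on $G$ and this bound on $G^c$, we conclude that

$$
\mathsf E\|\tilde p_m-p_m\|_{p'}^{p'}\le CA^{p'}\rho_N+C(AN)^{p'}N^{-2p'}\le CA^{p'}\rho_N.\qquad\square
$$

*Remark 4.2.* Assume (A) and $S<\infty$, and use the levels (7) in place of (5). The same proof, with Theorem 2.2 in place of Theorem 2.1, gives the bound $CA^{p'}\rho_N^*$ for large $N$. This covers [14, Theorem 4.1] as well.

## 5. Concluding remarks

The proof rests on the pointwise bound (13), which separates a nonrandom function from a small random remainder. Neither part involves the data-driven threshold, so the dependence of the threshold on the empirical coefficients needs no further analysis. The nonrandom function is estimated by choosing one level at each point. This works in the same way for every finite $p'\ge p$, and the sign of $\nu$ matters only when the sum in (12) is evaluated. The finer results of [14, Section 3] on the linear estimator are not needed and are not reproved here.
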